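# Pointwise Tracking of the Optimal Regressor from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of El-Yaniv and Wiener that a least squares regressor with a reject option can track the best member of a convex class pointwise, while abstaining on a region of bounded probability. We give a short, self-contained proof in which the tracking and coverage guarantees are two substitutions into one inequality. The strategy and the assumptions are unchanged. The coverage bound we obtain is at least as strong as the original and does not involve the unknown optimal risk. The same inequality gives the pointwise bound for linear regression without any constrained minimization.

## 1 Introduction

Suppose that $\hat f$ is fitted by least squares to $m$ independent examples, over a convex class $\mathcal F$, and let $f^*$ minimize the true risk
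$$R(f)=\mathbf E\,(f(x)-y)^2$$
over the same class. Closeness of $R(\hat f)$ to $R(f^*)$ does not identify the inputs at which $\hat f(x)$ is close to $f^*(x)$. El-Yaniv and Wiener [1] showed how to identify such inputs from the sample: accept $x$ when every hypothesis of nearly minimal empirical error is within $\epsilon$ of $\hat f$ at $x$. Their main theorem [1, Theorem 3.8] states that, with high probability, all accepted predictions are within $\epsilon$ of $f^*$, and the rejected mass is controlled by a disagreement coefficient.

Their proof has two branches, each with its own probabilistic argument. One shows that $f^*$ has low empirical error. The other embeds the empirical low-error set in a true low-error set, and that set in a ball around $f^*$. Here both branches are replaced by the inequality
$$\hat R(f^*)+\sigma\,\mathbf E\,(f(x)-f^*(x))^2\le\sigma^2\hat R(f)\qquad\text{for all } f\in\mathcal F,$$
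where $\hat R$ is the empirical error and $\sigma$ is the factor in the risk bound. Taking $f=\hat f$ gives tracking. Taking $f$ in the low-error set gives coverage.

Section 2 fixes notation. Section 3 proves the inequality (Lemma 3.2) and the theorem (Theorem 3.4), using no outside result. Section 4, which the main theorem does not need, treats linear regression.

***Related work.*** The reject option goes back to Chow [2], and the disagreement coefficient to Hanneke [3]. The strategy, the definitions and the original theorem are from [1], which adapts the classification argument of [4] and contains the only proof of the regression theorem known to us. Gelbhart and El-Yaniv [5] analyze a related classifier on a single good event, as we do, but prove tracking and coverage by separate estimates. Our last step, from a ball to the rejected mass, is the standard one used in these papers.

That excess squared risk over a convex class dominates squared distance to the minimizer is classical. See Lee [6], the exposition in [7], and [8, Lemma 1] for the empirical version. We derive it from an elementary identity, which is the two-predictor case of the ambiguity decomposition of Krogh and Vedelsby [9]. The observation that uniform control is needed in only one direction is due to Mendelson [10], and Section 4 uses Scheffé's argument for simultaneous confidence intervals [11]. Our contribution is the reduction of both guarantees to one inequality, together with the coverage bound that results.

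## 2 Selective regression and preliminary notation

The sample $S_m=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R$. For a class $\mathcal F$ of functions from $\mathcal X$ to $\mathcal Y$, the *true* and *empirical* errors are
$$R(f)\triangleq\mathbf E\,(f(x)-y)^2,\qquad \hat R(f)\triangleq\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
Let $f^*$ and $\hat f$ be any minimizers over $\mathcal F$ of $R$ and $\hat R$, respectively. As in [1], these are assumed to exist, and the sets whose probabilities we take are assumed measurable.

A *selective regressor* is a pair $(f,g)$ with $g:\mathcal X\to\{0,1\}$. It predicts $f(x)$ if $g(x)=1$ and abstains otherwise. Its *coverage* is $\Phi(f,g)\triangleq\mathbf E\,g(x)$. Distances and balls in $\mathcal F$ are given by
$$\rho(f,f')\triangleq\sqrt{\mathbf E\,(f(x)-f'(x))^2},\qquad \mathcal B(f,r)\triangleq\{f'\in\mathcal F:\rho(f,f')\le r\}.$$

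## 3 Pointwise optimality and coverage from one inequality

The strategy of [1] takes a risk bound of the following kind as a parameter.

**Definition 3.1 (multiplicative risk bound [1]).** *For $0<\delta<1$, let $\sigma_\delta=\sigma(m,\delta,\mathcal F)\ge1$ be such that each of the two statements*
$$\forall f\in\mathcal F:\ R(f)\le\sigma_\delta\hat R(f),\qquad\qquad \forall f\in\mathcal F:\ \hat R(f)\le\sigma_\delta R(f)$$
*holds with probability at least $1-\delta$.*

From now on $\delta$ is fixed and $\sigma\triangleq\sigma_{\delta/4}$.

---

**Strategy 1** The selective regressor of El-Yaniv and Wiener [1]

**Input:** $S_m,\ \delta,\ \mathcal F,\ \epsilon$
**Output:** $(\hat f,g)$

1. Choose an empirical risk minimizer $\hat f$.
2. Let $G=\{f\in\mathcal F:\hat R(f)\le\sigma^2\hat R(\hat f)\}$.
3. Let $g(x)=1$ exactly when $|f(x)-\hat f(x)|<\epsilon$ for every $f\in G$.

---

By a union bound, with probability at least $1-\delta/2$ the sample satisfies
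$$\hat R(f^*)\le\sigma R(f^*)\qquad\text{and}\qquad R(f)\le\sigma\hat R(f)\quad\text{for all }f\in\mathcal F. \tag{1}$$
In particular, all risks are then finite. The rest of the argument is deterministic.

**Lemma 3.2.** *If $\mathcal F$ is convex and (1) holds, then every $f\in\mathcal F$ satisfies*
$$\hat R(f^*)+\sigma\rho^2(f,f^*)\le\sigma^2\hat R(f). \tag{2}$$

*Proof.* Let $0<t<1$. Apply the identity $((1-t)a+tb)^2=(1-t)a^2+tb^2-t(1-t)(a-b)^2$ to $a=f^*(x)-y$ and $b=f(x)-y$, and take expectations. Since $(1-t)f^*+tf\in\mathcal F$,
$$R(f^*)\le R\big((1-t)f^*+tf\big)=(1-t)R(f^*)+tR(f)-t(1-t)\rho^2(f,f^*).$$
Subtract $(1-t)R(f^*)$, divide by $t$ and let $t\downarrow0$, to get $R(f^*)+\rho^2(f,f^*)\le R(f)$. Multiplying by $\sigma$ and using (1) once on each side gives (2). $\square$

Coverage is expressed through the following quantity.

**Definition 3.3 ($\epsilon$-disagreement coefficient [1]).** *For $H\subseteq\mathcal F$ and $\epsilon>0$, let*
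$$\Delta_\epsilon H\triangleq\Pr\{x:\ |f_1(x)-f_2(x)|\ge\epsilon\text{ for some }f_1,f_2\in H\},\qquad \theta_\epsilon\triangleq\sup_{r>0}\frac{\Delta_\epsilon\mathcal B(f^*,r)}{r}.$$

If $\theta_\epsilon=\infty$, the coverage bounds below are read as vacuous. Theorem 3.8 of [1] asserts that (3) and the outer inequality of (4) hold with probability at least $1-\delta$, so it is contained in the next statement.

**Theorem 3.4.** *Let $\mathcal F$ be convex, let $\epsilon>0$ and $0<\delta<1$, and let $(\hat f,g)$ be the output of Strategy 1. Put*
$$\hat r\triangleq\sqrt{(\sigma^4-1)\hat R(\hat f)/\sigma}.$$
*Then, with probability at least $1-\delta/2$,*
$$|\hat f(x)-f^*(x)|<\epsilon\quad\text{whenever } g(x)=1, \tag{3}$$
*and*
$$\Phi(\hat f,g)\ \ge\ 1-\theta_\epsilon\hat r\ \ge\ 1-\theta_\epsilon\sqrt{(\sigma^2-1)\big(R(f^*)+\sigma\hat R(\hat f)\big)}. \tag{4}$$

*Proof.* Assume (1), and recall that $\hat R(\hat f)\le\hat R(f^*)$.

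Take $f=\hat f$ in (2). This gives $f^*\in G$, so (3) holds by the definition of $g$.

Take any $f\in G$ in (2). This gives
$$\sigma\rho^2(f,f^*)\le\sigma^4\hat R(\hat f)-\hat R(\hat f)=\sigma\hat r^2,$$
so $G\subseteq\mathcal B(f^*,\hat r)$. At a rejected point, two members of $G$ (one of them $\hat f$) differ by at least $\epsilon$. Hence $1-\Phi(\hat f,g)\le\Delta_\epsilon\mathcal B(f^*,r)\le\theta_\epsilon r$ for every $r>\hat r$, which proves the first inequality in (4).

The second follows from $\hat r^2=(\sigma^2-1)\big(\hat R(\hat f)/\sigma+\sigma\hat R(\hat f)\big)$ and $\hat R(\hat f)/\sigma\le\hat R(f^*)/\sigma\le R(f^*)$. $\square$

**Remark 3.1 (what is removed).** The proof in [1] rests on five lemmas, numbered 3.1, 3.2, 3.4, 3.5 and 3.7 there, and refers to earlier work for the arguments behind three of them. It uses the optimality of $f^*$ twice: as $R(f^*)\le R(\hat f)$ for tracking, and as a first-order condition for coverage. Each use is followed by its own transfer between true and empirical errors.

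The first of these facts is a special case of $R(f^*)+\rho^2(f,f^*)\le R(f)$ with the distance term discarded. Keeping that term lets one transfer serve both purposes. The true low-error sets, the lemma comparing them with the empirical ones, and the second probabilistic argument are then unnecessary.

**Remark 3.2 (no constant is lost).** Both inequalities in (4) can be equalities on a sample satisfying (1). Let $\mathcal X=\{0,1\}$, $\Pr\{x=1\}=5/8$ and $y=1-x$. Let $\mathcal F$ consist of $f_a(x)=ax$ for $0\le a\le3$. Take $\sigma=2$, $\epsilon=3$, and four examples of which exactly one has $x=1$. Then
$$R(f_a)=\frac{3+5a^2}{8},\qquad \hat R(f_a)=\frac{3+a^2}{4}.$$
Thus (1) holds, $f^*=\hat f=f_0$ and $G=\mathcal F$. Only $x=1$ is rejected, so $\Phi=3/8$. Also $\theta_\epsilon=\frac13\sqrt{5/8}$, while $\hat r$ and the square root in (4) both equal $3\sqrt{5/8}$. All three terms of (4) are therefore $3/8$.

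## 4 The linear case

The pointwise bound for linear regression [1, Theorem 5.3] was obtained through constrained empirical risk minimization, a monotonicity lemma and the constrained least squares formula. It also follows directly from (2).

Let $\mathcal F=\{x\mapsto x\beta:\beta\in\mathbb R^d\}$, with inputs written as row vectors. Let $X$ be the $m\times d$ matrix of training inputs and $\mathbf y$ the vector of labels. Let $\hat\beta=(X^TX)^+X^T\mathbf y$, where $^+$ denotes the pseudoinverse, and let $\beta^*$ be the true risk minimizer of least norm. Some such convention is needed when $X$ has a nonzero null vector, since adding that vector to $\hat\beta$ changes predictions without changing the empirical error.

**Theorem 4.1.** *With probability at least $1-\delta/2$, every $x_0\in\mathbb R^d$ satisfies*
$$|x_0\beta^*-x_0\hat\beta|\le\|X\hat\beta-\mathbf y\|\sqrt{(\sigma^2-1)\lambda},\qquad\text{where }\lambda\triangleq x_0(X^TX)^+x_0^T .$$

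*Proof.* Assume (1), and put $w=\beta^*-\hat\beta$. The residual $X\hat\beta-\mathbf y$ is orthogonal to the columns of $X$, so (2) with $f=\hat f$ gives
$$\|Xw\|^2=\|X\beta^*-\mathbf y\|^2-\|X\hat\beta-\mathbf y\|^2\le(\sigma^2-1)\|X\hat\beta-\mathbf y\|^2 .$$

Suppose $Xv=0$. Applying (2) to $\beta^*+sv$ and letting $s\to\infty$ shows that $xv=0$ almost surely. Every $\beta^*+sv$ then minimizes the true risk, so $\beta^*\perp v$. Hence $\beta^*$, like $\hat\beta$, lies in the row space of $X$.

It follows that $x_0w=u^TXw$ for $u=X(X^TX)^+x_0^T$. Since $\|u\|^2=\lambda$, the Cauchy–Schwarz inequality finishes the proof. $\square$

The bound in [1] has $1/\|XK\|$ in place of $\sqrt\lambda$, where $K=(X^TX)^+x_0^T\lambda^+$. It is defined when $\lambda>0$. In that case $XK=u/\lambda$, and the two bounds coincide.

## 5 Concluding remarks

Tracking and coverage correspond to the two terms on the left of (2). The first term places $f^*$ in $G$, and the second places $G$ in a small ball around $f^*$. The radius $\hat r$ can be computed from the sample and the risk bound. Under (1) it satisfies $\hat r^2\le(\sigma^4-1)R(f^*)$, so for finite $\theta_\epsilon$ the guaranteed coverage tends to 1 as $\sigma\to1$.

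The proof also needs less than was assumed. It uses convexity only along segments ending at $f^*$, so Theorem 3.4 holds for every class that is star-shaped about $f^*$. It uses the bound $\hat R\le\sigma R$ only for the fixed function $f^*$, so that direction requires no uniform convergence.

## References

[1] R. El-Yaniv and Y. Wiener. Pointwise tracking the optimal regression function. In *Advances in Neural Information Processing Systems 25*, 2012.

[2] C.K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1):41–46, 1970.

[3] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, pages 353–360, 2007.

[4] R. El-Yaniv and Y. Wiener. Agnostic selective classification. In *Advances in Neural Information Processing Systems 24*, 2011.

[5] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *Journal of Machine Learning Research*, 20:1–38, 2019.

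[6] W.S. Lee. *Agnostic Learning and Single Hidden Layer Neural Networks*. PhD thesis, Australian National University, 1996.

[7] L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

[8] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015. arXiv:1502.06134.

[9] A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. In *Advances in Neural Information Processing Systems 7*, 1995.

[10] S. Mendelson. Learning without concentration. In *COLT*, 2014.

[11] H. Scheffé. A method for judging all contrasts in the analysis of variance. *Biometrika*, 40:87–104, 1953.
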